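# Sharing Storage on a Congested Grid: Welfare Theorems for Linear Dispatch without Demand Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that share batteries through a spot market can invest optimally even though each of them moves the price. Kalathil, Wu, Poolla and Varaiya proved this for one bus and two tariff periods, using an alignment condition on demand to ensure that an equilibrium exists.

Does this survive on a network? We study $n$ firms with bounded, arbitrarily dependent loads, on any grid whose daily dispatch is a linear program over a finite scenario tree. Nodal prices alone can waste an amount proportional to $n$. We add two rules: firms may hold long or short positions in storage at every site, and they jointly own the network. Every pure Nash equilibrium is then exactly optimal and coalitionally stable. An equilibrium, possibly mixed, exists if price ties are suitably broken, and every equilibrium loses $O(\sqrt{\log n})$ in total. For large $n$, position limits and a random adjustment of capacity, both of size independent of $n$, leave exactly one equilibrium. It is pure, explicit, and loses $O(1)$. The constants depend on the network model and the load bound, but not on the load distribution.

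## I. Sharing beyond a Single Bus

A campus has several feeders, and some of them congest. Its batteries leak. Its tariff changes by the hour, and the afternoon dispatch must be set before the evening load is known. Can the tenants be left to decide how much storage to buy, and where to put it?

### A. The Opportunity

Kalathil *et al.* [1] give reason for hope. Their firms buy storage and trade stored energy at a spot price. Each firm knows that its investment moves this price. Yet any pure Nash equilibrium is socially optimal, however few firms there are.

### B. Challenges

Two obstacles stand in the way. The first is existence. The game is non-convex and may have no pure equilibrium. The existence theorem of [1] assumes *alignment*: each firm's expected demand must rise with total demand.

The second is physical. Line limits, losses, proportional distribution charges, leakage and rate limits are all set aside in [1]. With them, capacity and price become vectors. A battery can lower one firm's bill and raise another's.

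### C. Contributions

For bounded loads and linear dispatch, we prove the following.

- *Failure of Nodal Prices Alone:* On a single feeder, the loss can be of order $n$ without short positions, and of order $\sqrt n$ if an outsider owns the feeder.
- *Exact Welfare Theorem:* With short positions and mutual ownership, every pure equilibrium is optimal, and no subset of firms gains by leaving.
- *All Equilibria:* Under the same rules, an equilibrium exists for some tie-breaking rule. At every equilibrium, both conclusions hold up to a total of $O(\sqrt{\log n})$.
- *Uniqueness:* For large $n$, a small modification of the market gives a unique equilibrium for every load distribution. It is pure, and its total loss is $O(1)$.

The last two bounds treat the network model as fixed while $n$ grows.

### D. Related Work

Wang *et al.* extend [1] to single-peaked multi-tier tariffs on one bus, under further alignment conditions [2]. Chakraborty *et al.* treat storage sharing as a cooperative game [3]. Qin *et al.* study storage investment on networks with a continuum of investors [4]. Zhao *et al.* [5] and Siddiqui *et al.* [6] study merchant investors with market power. Owen shows that optimal dual prices give core allocations in linear production games [7]. Anupindi *et al.* separate the ownership of inventory from its location [8], and Huang and Sošić study inventory games under dual prices [9].

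The instruments used here resemble financial transmission and storage rights [10], [11]. The idea that ownership by consumers neutralizes market power appears in Farrell [12]. Cole and Tao [13] and Feldman *et al.* [14] use random supply or demand to show that the relative loss in large auctions vanishes, and Section V borrows this device. The proofs also draw on finiteness results for multistage programs [15], [16], on scaled projections [17], and on the level-one inequality of Boolean analysis [18]. We know of no earlier distribution-free welfare theorem for finitely many price-making storage investors on general networks.

## II. Problem Formulation

There are $n\ge2$ firms and $m$ kinds of capacity, such as energy and power ratings at several sites. The daily capital costs are $\pi_s\in\mathbb R^m$. Firm $k$ chooses a holding $C_k\in\mathbb R^m$, and an aggregator installs the total $q=\sum_kC_k$.

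Each day, a state $\omega$ with an arbitrary law is observed. The day then unfolds along a finite scenario tree with $T$ levels. Node $v$ has probability $P_v$ and a dispatch decision $y_v\in\mathbb R^d$ with unit costs $c_v$. Write $y_{[v]}$ for the decisions on the path from the root to $v$. The operating constraints are
$$A_vy_{[v]}+B_vq\ \ge\ Z_v .$$
The vector $Z$ collects net loads and network ratings, with suitable signs. The pairs $(A_v,B_v)$ come from a fixed finite list. The data $P,c,Z$ are measurable functions of $\omega$. Violations cost $M$ per unit, which also covers a negative total capacity. The daily cost is
$$w(Z,q)=\pi_s\cdot q+\min_y\sum_vP_v\Big[c_v\cdot y_v+M\big|(Z_v-A_vy_{[v]}-B_vq)^+\big|_1\Big].$$
The *social cost* is $W(q)=\mathbb E\,w(Z,q)$.

**Remark 1.** This form accommodates DC power flow, line limits, convex piecewise linear losses, proportional charges, random tariffs, leakage and rate limits. Dispatch is causal. The social cost of [1] is, up to a constant, the case $w=\pi_sq+\pi_\delta(Z-q)^+$. There $Z$ is total peak demand and $\pi_\delta$ is the tariff spread. □

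We study two market rules.

- **R.1** *Signed holdings:* each firm may choose any $C_k\in\mathbb R^m$. A short position receives the capital cost and pays the spot rent.
- **R.2** *Mutual ownership:* $Z=\sum_kz_k$, where $z_k$ consists of firm $k$'s net load and its share of the ratings. Congestion rents thus go to the firms. The shares need not be equal.

Our assumptions are these.

- **A.1** Every entry of every $z_k$ is at most $b$ in absolute value.
- **A.2** The cost $w$ is finite, and $\mathbb E\,w(0,q)\ge a|q|$ for some $a>0$. That is, with no loads and no ratings, any net position loses money.
- **A.3** Firms know the law of the data, invest simultaneously, and minimize expected cost. The data do not respond to their investments.

Call the list of matrices, together with $T,M,\pi_s,a$, the *technology*. Throughout, $K$ denotes a constant that depends only on the technology and may change from line to line. It does not depend on $n$, on $b$, on the size of the tree, or on the law of the data.

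### A. The Spot Market

Stack the constraints as $Ay+Bq\ge Z$. By linear programming duality,
$$w(Z,q)=\max_{p\in\mathcal D}\ \big[p\cdot Z+(\pi_s-B^\top p)\cdot q\big],$$
$$\mathcal D=\{p:\ 0\le p_v\le MP_v\mathbf 1,\ \ A^\top p=(P_vc_v)_v\}.$$
The aggregator settles at the lexicographically largest optimal $p$. The spot prices at node $v$ are $p_v/P_v$. Define the expected net cost of capacity and the expected bill of firm $k$:
$$u(q)=\pi_s-\mathbb E\,B^\top p,\qquad G_k(q)=\mathbb E\,p\cdot z_k .$$
Firm $k$ has expected cost
$$C_k\cdot u(q)+G_k(q).\tag{1}$$
Under R.2 these costs sum to $W(q)$. The function $W$ is convex, and $u(q)$ is a subgradient.

On the null set of totals where $W$ is not differentiable, the aggregator may instead use any optimal prices. We require only that the costs be Borel functions of the holdings, and call such a choice a *tie rule*.

### B. The Investment Game

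A *Nash equilibrium* consists of independent random holdings $C_1,\dots,C_n$ with finite means, each almost surely a best response to the laws of the others. Firms take full account of their effect on prices. Let $V_k$ be the equilibrium cost of firm $k$.

A coalition $S$ that leaves with its loads and its shares of the ratings can achieve
$$W_S^*=\min_q\ \mathbb E\,w\Big(\sum_{k\in S}z_k,\ q\Big).$$
We call $\sum_{k\in S}V_k-W_S^*$ the *excess* of $S$. Under R.2, the excess of the set of all firms is the welfare loss $\mathbb E W(q)-\min W$.

## III. Main Results: Nodal Prices Alone

Consider one feeder. Load beyond its rating is served by storage, at daily cost $1/2$, or by backup at price $1$. So $w=q/2+(Z-q)^+$, where $Z$ is load minus rating. The spot price is $1$ if $q<Z$ and $0$ otherwise.

**Theorem 1.** *For every even $n$ there are instances on this feeder, with $b=1$, such that:*

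*(a) R.2 holds, holdings must be nonnegative, and a pure Nash equilibrium has welfare loss $n/24$;*

*(b) R.1 holds, an outsider owns the feeder, and a mixed Nash equilibrium has welfare loss at least $\sqrt n/7$.*

**Remark 2.** In (a), downstream firms overbuild to avoid paying congestion rent, and the other owners cannot undo this. In (b), avoiding the rent is a threshold public good as in [19], and the firms coordinate badly. □

## IV. Main Results: With Both Rules

**Theorem 2.** *Assume A.1–A.3, R.1 and R.2. For some tie rule, the investment game has a Nash equilibrium, possibly mixed.*

**Theorem 3.** *Assume A.1–A.3, R.1 and R.2. Take any tie rule, any Nash equilibrium, and any coalition $S$.*

*(a) If the members of $S$ play pure strategies, then $\sum_{k\in S}V_k\le W_S^*$. In particular, every pure equilibrium minimizes the social cost and is coalitionally stable.*

*(b) In all cases,*
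$$\sum_{k\in S}V_k\ \le\ W_S^*+K\,b\sqrt{\log n}.$$

**Remark 3.** Part (a) involves no constant. It applies equally when every firm has its own bus and battery and pays a charge on each unit traded. Part (b) bounds the total excess, while the social cost is typically of order $nb$. By Theorem 1, neither rule can be dropped. □

**Remark 4.** Why does independent mixing not cost $\sqrt n$? A price change only moves money among the members. So if each firm in turn makes the same small change to its holding, the gains and losses from moving prices cancel. No firm gains in equilibrium, so all are nearly indifferent.

This ties each holding to the firm's expected exposure on days when prices are about to jump. A firm can randomize widely only if its own coin toss is informative about that exposure. We show that only $O(\log n)$ such information is available to all firms together. □

## V. A Unique Equilibrium

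An aggregator may want bounded positions and a predictable outcome. Consider the *regulated market* with parameters $R$ and $L$:

- Holdings must satisfy $|C_k|_\infty\le Rb$.
- After the firms commit, the aggregator draws an independent $\eta\in\mathbb R^m$ with density $\kappa(\eta)\propto e^{-|\eta|/(Lb)}$. It installs $q+\eta$ and adds $\eta/n$ to each holding.

Ties now have probability zero. Write $\hat f=\kappa*f$.

**Theorem 4.** *Assume A.1–A.3 and R.2. There are $R$ and $L$, depending only on the technology, such that for all $n\ge L$ the regulated market has exactly one Nash equilibrium among all mixed profiles. It is pure, and*
$$C_k^*=\frac{q^*}{n}-\big[\nabla^2\hat W(q^*)\big]^{-1}\,\nabla\Big(\hat G_k-\frac1n\sum_j\hat G_j\Big)(q^*),\tag{2}$$
*where $q^*$ is the unique minimizer of $\hat W$. Every coalition $S$ has excess at most $Kb|S|/n$. In particular, the welfare loss is at most $Kb$.*

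**Remark 5.** On a single bus with demands $X_k$ and total $X_c$, formula (2) reads
$$C_k^*=q^*/n+\mathbb E\big[X_k-X_c/n\mid X_c=q^*+\eta\big].$$
This is a smoothed form of the equilibrium in [1], and it needs no alignment. The same $R$ and $L$ serve every load distribution. □

## VI. Implementation and Limitations

Holdings are financial, and only their sum is built. Both markets balance the aggregator's budget. It needs the dispatch model, but it never solves an investment problem.

The results have limits. The constant $K$ can grow very quickly with the network and the horizon. Theorems 3(b) and 4 therefore describe scaling in $n$ and do not give usable numerical bounds. We prove no lower bound matching Theorem 3(b). Dispatch is centralized, and firms share a common prior. Strategic operation and private forecasts are not covered.

## Appendix: Proofs

### A. Proof of Theorem 1

(a) The rating is $n/3$, and each firm owns $1/3$ unit of it. Half the firms are downstream. With probability $1/4$ each of these has load $1$; otherwise there is no load. Let downstream firms hold $1/3$ and the others hold nothing. Then $q=n/6$ and the price is always $0$.

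Adding capacity only adds cost. A downstream firm pays $1/6$, and by choosing $x\in[0,1/3)$ it would pay $x/2+\frac14(\frac23-x)\ge\frac16$. So this is an equilibrium. Its social cost is $n/12$, while $\min W=W(0)=n/24$.

(b) Every firm has load $1$ every day, and the rating is $n/2$. Each firm holds $0$ or $1$ with equal probability. With $\alpha\sim\mathrm{Bin}(n-1,\frac12)$, holding $x$ costs
$$\tfrac12+(x-1)\Big(\tfrac12-\Pr(\alpha+x<n/2)\Big).$$
The probability equals $\frac12$ on $[0,1)$ and is non-increasing in $x$. So the cost is at least $\frac12$, with equality at $0$ and $1$, and we have an equilibrium.

The loss is $\frac12\mathbb E|q-n/2|=\frac14\mathbb E|Y|$, where $Y$ is a sum of $n$ independent random signs. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{n/3}$. □

### B. Preliminaries

Since $w$ is positively homogeneous in $(Z,q)$, we take $b=1$ from now on. Feasible prices satisfy $|p|_1\le K$. With A.2, this gives, for any optimal prices,
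$$|u|\le K,\quad |G_k|\le K,\quad W(q)\ge a|q|-Kn,\quad q\cdot u\ge a|q|-Kn.\tag{3}$$

The set $\mathcal D$ does not depend on $Z$. So the cost of coalition $S$ at any capacity $q'$ is at least $q'\cdot u(q)+\sum_{k\in S}G_k(q)$, for every $q$. Averaging over a random total $\tilde q$ gives
$$\mathbb E\,u(\tilde q)=0\quad\Longrightarrow\quad\sum_{k\in S}\mathbb E\,G_k(\tilde q)\le W_S^*.\tag{4}$$

**Lemma 1.** *There is a finite set $\mathcal V$ of unit vectors, containing the coordinate vectors and depending only on the technology, such that in the sense of distributions*
$$\nabla u=\sum_{\nu\in\mathcal V}\nu\nu^\top\mu_\nu,\qquad\nabla G_k=-\sum_{\nu\in\mathcal V}\nu\,\xi_{k\nu}\,\mu_\nu .$$
*Here the $\xi_{k\nu}$ are Borel functions bounded by $K$. The $\mu_\nu$ are nonnegative measures giving mass at most $K\rho^{m-1}$ to any ball of radius $\rho$.*

*Proof.* A *circuit* is a nonzero vector $g$ of minimal support with $A^\top g=0$. Its support determines it up to scale.

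Fix a circuit $g$ and a node $v$. For a child $i$ of $v$, let $g^i$ be the part of $g$ on the rows of the subtree of $i$. The variables of that subtree occur in no other rows. So $A^\top g^i$ is supported on $y_{[v]}$, a space of dimension at most $dT$. If more than $dT+1$ of the $g^i$ were nonzero, a nontrivial combination of $dT+1$ of them would lie in $\ker A^\top$. This would contradict minimality.

Thus $g$ lives on a rooted subtree with at most $T$ levels and branching at most $dT+1$. There are finitely many such trees labeled from the list. Hence the directions of the nonzero vectors $B^\top g$ lie in a finite set $\mathcal V$, and $|g|_1\le K|B^\top g|$ whenever $B^\top g\ne0$.

Now fix $\omega$. The selected price is a vertex of $\mathcal D$. As a function of $q$, it is constant on the open cells of a finite hyperplane arrangement. Let $p\ne p'$ be its values on two cells sharing a facet, with unit normal $\nu$ pointing into the second.

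Any vector in a subspace is a sum of minimal-support vectors of that subspace whose nonzero entries agree with it in sign [20]. Write $p'-p$ as such a sum of circuits. For each circuit $g$ in the sum, both $p+g$ and $p'-g$ lie in $\mathcal D$. By optimality, $g\cdot(Z-Bq)$ is nonpositive on the first cell and nonnegative on the second.

If $B^\top g=0$, this function vanishes identically. Then $p+g$ and $p'-g$ are also optimal, and one of them contradicts the lexicographic choice. So $-B^\top g$ is a positive multiple of $\nu$, and $\nu\in\mathcal V$.

Across the facet, $-B^\top p$ therefore jumps by $\nu\sum_g|B^\top g|$, while $p\cdot z_k$ jumps by at most $\sum_g|g|_1\le K\sum_g|B^\top g|$. This proves the formulas for fixed $\omega$, with measures carried by the facets. Average over $\omega$, and take $\xi_{k\nu}$ to be the Radon–Nikodym densities. Finally, $\sum_\nu\mu_\nu=\operatorname{div}u$ and $|u|\le K$, so testing against a cutoff function gives the growth bound. □

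**Lemma 2** (cf. [17]). *For any finite family of vectors $\nu$ there is a constant $\chi$ with the following property. If $h_\nu\ge0$ and $H=\sum h_\nu\nu\nu^\top$, then*
$$\sum h_\nu|\nu\cdot\theta|\le\chi|H\theta|\quad\text{for all }\theta.$$
*If moreover $H$ is invertible and $|r_\nu|\le\beta h_\nu$, then $|H^{-1}\sum r_\nu\nu|\le\chi\beta$.*

*Proof.* The vector $H\theta$ is a combination, with weights $h_\nu|\nu\cdot\theta|$, of the vectors $\operatorname{sign}(\nu\cdot\theta)\nu$ with $\nu\cdot\theta\ne0$. These lie in an open half-space, so their convex hull misses the origin. Only finitely many such hulls occur. Let $1/\chi$ be their least distance from the origin. For the second claim, apply the first to $\theta=H^{-1}e$ for each unit vector $e$. □

Write $\alpha_k=q-C_k$. Let $J_k(x)$ be the expected cost of holding $x$ against the other firms' strategies.

**Lemma 3.** *At any equilibrium, $\mathbb E|q|\le Kn$, $\ -Kn\le V_k\le K$, and $J_k(x)\ge a|x|-Kn$ for all $x\in\mathbb R^m$. Hence $|C_k|\le Kn$ almost surely. The same bounds hold if holdings are restricted to a ball about the origin whose radius is at least a sufficiently large multiple of $n$.*

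*Proof.* We have $V_k\le J_k(0)\le K$ and $\sum_kV_k=\mathbb EW(q)\ge a\,\mathbb E|q|-Kn$. This gives the first two claims.

Put $c=-\mathbb E\alpha_k$. By independence and Jensen's inequality, $\mathbb E|\alpha_k+c|\le\mathbb E|q-\mathbb Eq|\le Kn$. Write $x-c=(x+\alpha_k)-(\alpha_k+c)$ and use (3). When firm $k$ holds $x$, we get
$$(x-c)\cdot\mathbb Eu\ \ge\ a|x-c|-Kn.\tag{5}$$
Taking $x=c/2$ gives $V_k\le J_k(c/2)\le Kn-a|c|/2$, so $|c|\le Kn$. This holding is feasible in the restricted game, because $c=\mathbb EC_k-\mathbb Eq$. Now (5) gives the bound on $J_k$. □

### C. Proof of Theorem 2

We use the theorem of Simon and Zame [21]. Suppose the strategy sets are compact metric spaces, and the payoff correspondence is bounded and upper hemicontinuous with nonempty compact convex values. Then some Borel selection of it has a mixed Nash equilibrium.

Let $Q(q)$ be the convex hull of the limit points of $(u,G_1,\dots,G_n)(q')$ as $q'\to q$. Through (1), $Q$ induces such a correspondence on any product of balls.

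For each $\omega$, a vertex that is optimal at $q'$ is also optimal at $q$ once $q'$ is close enough. The vectors $(u,G_1,\dots,G_n)$ generated by optimal prices at $q$ form a compact convex set, which therefore contains $Q(q)$.

If $W$ is differentiable at $q$, then so is $w(Z,\cdot)$ for almost every $\omega$. All optimal vertices then share the same $B^\top p$, so the selected vertex is constant near $q$. By dominated convergence, $Q(q)$ is a single point. Every Borel selection is thus a tie rule.

Apply the theorem on balls whose radius is a large multiple of $n$, and use lexicographic prices elsewhere. By Lemma 3, no deviation outside the ball is profitable. □

### D. Proof of Theorem 3

**Step 1: a common deviation.** Let $N=\sum_\nu\nu\nu^\top\succeq I$ and $0<\varepsilon\le\lambda\le1$. Let $t=\tau+\eta$, where $\eta$ is an independent centered Gaussian with covariance $\Lambda\succ0$ and density $\varphi$. Choose $\tau$ and $\Lambda$ to minimize
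$$\mathbb EW(q+t)+\tfrac\lambda2\operatorname{tr}(N\Lambda)-\tfrac\varepsilon2\log\det\Lambda .$$
A minimizer exists by (3). With $\bar H=\mathbb E\,\nabla(\varphi*u)(q+\tau)\succeq0$, the first-order conditions are
$$\mathbb E\,u(q+t)=0,\qquad\bar H+\lambda N=\varepsilon\Lambda^{-1}.\tag{6}$$
Gaussian integration by parts gives
$$\mathbb E[t\cdot u(q+t)]=\operatorname{tr}(\Lambda\bar H)\le m\varepsilon.\tag{7}$$

If firm $k$ alone deviates to $C_k+t$, the total is $q+t$. It has a density, so the tie rule plays no role. The deviation is unprofitable. Summing over $S$ and using (4), (6) and (7),
$$\sum_{k\in S}V_k\ \le\ W_S^*+\sum_{k\in S}\mathbb E[C_k\cdot u(q+t)]+nm\varepsilon.\tag{8}$$
If $C_k$ is deterministic, its term vanishes by (6). Letting $\varepsilon\to0$ proves (a).

For (b), fix $\lambda=n^{-3}$ and $\varepsilon=n^{-14}$. We record two bounds. First, (3), (7) and Lemma 3 give
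$$\mathbb EW(q+t)=\mathbb E\Big[(q+t)\cdot u(q+t)+\sum_kG_k(q+t)\Big]\le Kn.$$
Hence $|\tau|\le Kn$, and $x_k:=C_k+\tau$ satisfies $|x_k|\le Kn$. Second,
$$(\varepsilon/K)^2I\ \preceq\ \Lambda\ \preceq\ (\varepsilon/\lambda)I.\tag{9}$$
The upper bound follows from (6). For the lower bound, let $e$ be a unit eigenvector with eigenvalue $\sigma^2\le1$. Then $e^\top\bar He=\sigma^{-2}\mathbb E[(e\cdot\eta)(e\cdot u(q+t))]\le K/\sigma$. So (6) gives $\varepsilon/\sigma^2\le K/\sigma$.

**Step 2: all firms are nearly indifferent.** Define
$$u_k(x)=\mathbb E\,u(\alpha_k+x+\eta),\qquad\Gamma_k(x)=\mathbb E\,G_k(\alpha_k+x+\eta),$$
$$e_k(x)=\mathbb E[\eta\cdot u(\alpha_k+x+\eta)]=\operatorname{tr}\big(\Lambda\nabla u_k(x)\big),$$
$$D_k(x)=\mathbb EJ_k(x+\eta)-V_k=x\cdot u_k(x)+\Gamma_k(x)+e_k(x)-V_k .$$
Both $D_k$ and $e_k$ are convolutions of $\varphi$ with nonnegative measures, because $J_k\ge V_k$ and $\nabla u\succeq0$.

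The costs (1) sum to $W$. By convexity and (7),
$$\sum_k\mathbb ED_k(x_k)=\mathbb E[W(q+t)-W(q)]+(n-1)\,\mathbb E[t\cdot u(q+t)]\le nm\varepsilon.\tag{10}$$
Also $\mathbb Ee_k(x_k)\le m\varepsilon$.

Let $f$ be $D_k$ or $e_k$. Unless $f\equiv0$, Jensen's inequality gives, for each unit vector $e$,
$$f(x+\Lambda^{1/2}e)\ \ge\ f(x)\exp\Big(\frac{e\cdot\Lambda^{1/2}\nabla f(x)}{f(x)}-\frac12\Big).$$
For $|x|\le Kn$, both $f(x)$ and the left side are at most $Kn$. Therefore
$$|\Lambda^{1/2}\nabla f|\le f\Big(\log\frac{Kn}f+\frac12\Big)\le Kn^{1/4}f^{3/4}.$$
Put $F_k=\nabla(x\cdot u_k+\Gamma_k)=\nabla D_k-\nabla e_k$. By (10) and concavity,
$$\mathbb E\,|\Lambda^{1/2}F_k(x_k)|\le Kn\,\varepsilon^{3/4}.\tag{11}$$

**Step 3: little information is available.** Define
$$h_{k\nu}(x)=\lambda+\mathbb E(\varphi*\mu_\nu)(\alpha_k+x),\qquad r_{k\nu}(x)=\mathbb E\big(\varphi*(\xi_{k\nu}\mu_\nu)\big)(\alpha_k+x),$$
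and $H_k=\sum_\nu h_{k\nu}\nu\nu^\top$. By Lemma 1,
$$F_k(x)=u_k(x)+\big(H_k(x)-\lambda N\big)x-\sum_\nu r_{k\nu}(x)\,\nu.\tag{12}$$
Let $\bar h_\nu=\mathbb Eh_{k\nu}(x_k)$, which does not depend on $k$, and let $\bar r_{k\nu}=\mathbb Er_{k\nu}(x_k)$. By (6), $\sum_\nu\bar h_\nu\nu\nu^\top=\varepsilon\Lambda^{-1}$. Set
$$\delta_k(x)=\min\Big\{1,\ \max_\nu\frac{|h_{k\nu}(x)-\bar h_\nu|+|r_{k\nu}(x)-\bar r_{k\nu}|}{\bar h_\nu}\Big\}.$$
We claim that
$$\sum_k\mathbb E\,\delta_k(x_k)^2\le K\log n.\tag{13}$$

Fix $\nu$ and Borel functions $\xi_k$ bounded by $1$. Let $\rho_k$ be the random variable
$$\bar h_\nu^{-1}\,\mathbb E\Big[\int\varphi(q+\tau-y)\,\xi_k(y)\,\mu_\nu(dy)\ \Big|\ C_k\Big]$$
minus its mean. Let $\psi_k$ be $\rho_k$ truncated to $[-1,1]$, and let $\Theta=\sum_k\mathbb E\psi_k^2$. It suffices to show $\Theta\le K\log n$. Indeed, the choices $\xi_k=1$ and $\xi_k=\xi_{k\nu}/K$ cover the two terms in $\delta_k$, and $\mathcal V$ is finite.

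Put $\Psi(y)=\sum_k(\psi_k-\mathbb E\psi_k)\xi_k(y)$. Then
$$\mathbb E\int\varphi(q+\tau-y)\,\Psi(y)\,\mu_\nu(dy)=\bar h_\nu\sum_k\mathbb E[\psi_k\rho_k]\ \ge\ \bar h_\nu\Theta .$$
For fixed $y$, the summands of $\Psi(y)$ are independent, centered and bounded by $2$. Since $e^s\le1+s+s^2$ on $[-1,1]$, we have $\mathbb Ee^{\Psi(y)/2}\le e^{\Theta/4}$.

Almost surely $|q+\tau|\le Kn^2$. Let $\varphi^*(y)=\sup_{|x|\le Kn^2}\varphi(x-y)$. By (9), $\varphi(x)\le(K/\varepsilon)^me^{-|x|^2/2}$. The growth bound of Lemma 1 then gives $\int\varphi^*d\mu_\nu\le\lambda e^\ell$ with $\ell=K\log n$.

Apply $s\le e^s$ to $s=\Psi(y)/2-\Theta/4-\ell$. Multiply by $\varphi(q+\tau-y)$, integrate, and take expectations:
$$\frac{\bar h_\nu\Theta}2-\Big(\frac\Theta4+\ell\Big)(\bar h_\nu-\lambda)\ \le\ e^{-\ell}\int\varphi^*d\mu_\nu\ \le\ \lambda\ \le\ \bar h_\nu .$$
So $\Theta\le4(\ell+1)$, which proves (13).

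**Step 4: a pointwise bound.** Define $\beta_k\in\mathbb R^m$ by
$$\sum_\nu(\bar r_{k\nu}-\bar h_\nu\,\nu\cdot\beta_k)\,\nu=0.\tag{14}$$
Lemma 2 gives $|\beta_k|\le K$. We show that, for $|x|\le Kn$,
$$(x-\beta_k)\cdot u_k(x)\ \le\ K\delta_k(x)|u_k(x)|+D_k(x)+\frac{K|\Lambda^{1/2}F_k(x)|}{\sqrt{\varepsilon\lambda}}+\frac Kn.\tag{15}$$

*Case $\delta_k(x)\le\frac12$.* Here $h_{k\nu}(x)\ge\bar h_\nu/2$. Let $\theta=H_k(x)^{-1}u_k(x)$. Taking the inner product of (12) with $\theta$ gives
$$(x-\beta_k)\cdot u_k=\theta\cdot F_k+\big(\lambda\theta^\top Nx-\theta\cdot u_k\big)+\sum_\nu(r_{k\nu}-h_{k\nu}\,\nu\cdot\beta_k)(\nu\cdot\theta).$$
For the first term, $\varepsilon\,\theta^\top\Lambda^{-1}\theta\le2\theta^\top H_k\theta\le K/\lambda$. So it is at most $K|\Lambda^{1/2}F_k|/\sqrt{\varepsilon\lambda}$.

For the second, $\theta\cdot u_k=\theta^\top H_k\theta\ge\lambda\theta^\top N\theta$. So it is at most $\lambda x^\top Nx/4\le K/n$.

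From the third, subtract the inner product of (14) with $\theta$. By Lemma 2, what remains is at most
$$K\delta_k\sum_\nu\bar h_\nu|\nu\cdot\theta|\le K\delta_k\sum_\nu h_{k\nu}|\nu\cdot\theta|\le K\delta_k|u_k|.$$

*Case $\delta_k(x)>\frac12$.* Let $x^0$ minimize the coercive function $\mathbb EW(\alpha_k+\cdot+\eta)$, so that $u_k(x^0)=0$. Integrate $\nabla u_k$ and $\nabla\Gamma_k$ along the segment from $x^0$ to $x$. Lemma 2, applied to the averages of $h_{k\nu}-\lambda$ on this segment, gives
$$|\Gamma_k(x)-\Gamma_k(x^0)|\le K|u_k(x)|.$$
Since $D_k(x^0)\ge0$, we have $V_k\le\Gamma_k(x^0)+e_k(x^0)$. By (9), $0\le e_k\le K\sqrt{\varepsilon/\lambda}\le K/n$. Therefore
$$x\cdot u_k(x)=D_k(x)+V_k-\Gamma_k(x)-e_k(x)\le D_k(x)+K|u_k(x)|+K/n .$$
As $|\beta_k|\le K$ and $\delta_k>\frac12$, (15) follows.

**Step 5: summation.** The variables $u_k(x_k)=\mathbb E[u(q+t)\mid C_k]$ are independent and have mean zero. Bessel's inequality gives
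$$\sum_k\mathbb E|u_k(x_k)|^2\le\mathbb E|u(q+t)|^2\le K.$$
Take expectations in (15), using (10), (11) and $n\varepsilon^{1/4}\lambda^{-1/2}=1/n$:
$$\mathbb E[C_k\cdot u(q+t)]=\mathbb E[(x_k-\beta_k)\cdot u_k(x_k)]\le K\,\mathbb E\big[\delta_k(x_k)|u_k(x_k)|\big]+K/n .$$
By Cauchy–Schwarz and (13), the sum over $k\in S$ is at most $K\sqrt{\log n}$. Substituting in (8) proves (b). □

### E. Proof of Theorem 4

Until $R$ and $L$ are fixed, $K$ does not depend on them. Firm $k$ pays $C_k\cdot\hat u(q)+\hat G_k(q)+\mathbb E[\eta\cdot u(q+\eta)]/n$. These costs sum to $\hat W(q)$, so the cost of firm $k$ equals
$$\frac{\hat W(q)}n+\Big(C_k-\frac qn\Big)\cdot\hat u(q)+\hat G_k(q)-\frac1n\sum_j\hat G_j(q).$$
In this proof, set
$$h_\nu=\kappa*\mu_\nu,\qquad r_{k\nu}=\kappa*\Big(\big(\xi_{k\nu}-\tfrac1n\textstyle\sum_j\xi_{j\nu}\big)\mu_\nu\Big).$$
The gradient of the cost in $C_k$ is
$$\hat u(q)+\sum_\nu\Big[h_\nu(q)\,\nu\cdot\Big(C_k-\frac qn\Big)-r_{k\nu}(q)\Big]\nu.\tag{16}$$
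Because $\log\kappa$ is $1/L$-Lipschitz,
$$|h_\nu(q')-h_\nu(q)|+|r_{k\nu}(q')-r_{k\nu}(q)|\le K\big(e^{|q'-q|/L}-1\big)h_\nu(q').\tag{17}$$

The matrix $H=\nabla^2\hat W=\sum h_\nu\nu\nu^\top$ is positive definite everywhere. Otherwise, since $\kappa>0$, the function $W$ would be affine along some direction, contradicting (3). So $\hat W$ has a unique minimizer $q^*$. From $|\hat W-W|\le KL$, (3) and $n\ge L$, we get $|q^*|\le Kn$.

Let $\beta_k(q)=H(q)^{-1}\sum_\nu r_{k\nu}(q)\nu$. Then $\sum_k\beta_k=0$, and $|\beta_k|\le K$ by Lemma 2. Fix $R\ge1$, depending only on the technology, so that $q^*/n+\beta_k(q)$ is a feasible holding for all $k$ and $q$.

**Best responses are unique.** Suppose $x\ne x'$ are both best responses of firm $k$ to some mixed strategies of the others. Put $\Delta=x'-x$, $q=\alpha_k+x$ and $q'=\alpha_k+x'$. The expected gradients (16) at $x$ and $x'$ equal $-\zeta$ and $-\zeta'$, where $\zeta$ and $\zeta'$ lie in the normal cones of the box. Subtracting,
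$$\sum_\nu\tilde h_\nu(\nu\cdot\Delta)\,\nu+\zeta'-\zeta=\sum_\nu\tilde r_\nu\,\nu,\tag{18}$$
where
$$\tilde h_\nu=\mathbb E\int_0^1h_\nu(q+s\Delta)\,ds+\Big(1-\frac1n\Big)\mathbb Eh_\nu(q'),$$
$$\tilde r_\nu=\mathbb E\Big[r_{k\nu}(q')-r_{k\nu}(q)-\big(h_\nu(q')-h_\nu(q)\big)\,\nu\cdot\Big(x-\frac qn\Big)\Big].$$
Both $|\Delta|$ and $|x-q/n|$ are at most $2\sqrt mR$. If $L\ge2\sqrt mR$, then (17) gives $|\tilde r_\nu|\le KR(|\Delta|/L)\,\tilde h_\nu$.

Keep only the coordinates $i$ of (18) with $\Delta_i\ne0$. On these, $\zeta_i'-\zeta_i$ is a nonnegative multiple of $\Delta_i$. Apply Lemma 2 to the projections of $\mathcal V$ onto these coordinates, together with the coordinate vectors. There are finitely many such families, so
$$|\Delta|\le KR\,|\Delta|/L .$$
Fixing $L>KR$ gives a contradiction.

The game has compact strategy sets and continuous costs, so it has a mixed equilibrium [22]. Since best responses are unique, every equilibrium is pure.

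**The equilibrium is (2).** Take any pure equilibrium, and put $\theta_k=C_k-q/n-\beta_k(q)$. Then $\sum_k\theta_k=0$, and (16) equals $\hat u(q)+H(q)\theta_k$. Moving toward the feasible point $q^*/n+\beta_k(q)$ cannot help firm $k$, so
$$\Big(\frac{q^*-q}n-\theta_k\Big)\cdot\big(\hat u(q)+H(q)\theta_k\big)\ge0 .$$
Summing over $k$ gives
$$(q^*-q)\cdot\hat u(q)\ \ge\ \sum_k\theta_k^\top H(q)\theta_k .$$
By strict convexity, the left side is negative unless $q=q^*$. Hence $q=q^*$ and every $\theta_k=0$, which is (2).

Finally, $\hat u(q^*)=0$. So
$$V_k=\hat G_k(q^*)+\frac1n\mathbb E[\eta\cdot u(q^*+\eta)]\le\hat G_k(q^*)+\frac{KL}n .$$
Apply (4) with $\tilde q=q^*+\eta$. Since $L$ depends only on the technology, the excess of $S$ is at most $K|S|/n$. □
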